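\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cK}{\mathcal K}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\pdet}{pdet}

\title{Optimal error bounds for covariance estimation\\ in every direction without norm equivalence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct a trimmed sample covariance matrix whose error in each direction is controlled by the tails of that direction alone. Fix $2<p\le4$, let $\Sigma=\E YY^T$, and suppose that an adversary replaces at most $\varepsilon N$ of $N$ independent copies of $Y\in\R^d$. With probability at least $1-\delta$, simultaneously for all $u\in\R^d$,
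\[
|u^T(\widehat\Sigma-\Sigma)u|\lesssim\|\ip Yu\|_{L_p}^2\Big(\frac dN+\frac{d\log(1/\delta)}{N\log(ed)}+d\varepsilon\Big)^{1-2/p}.
\]
The constant is absolute and no norm equivalence is assumed. When $\delta\le1/4$ and the bracket is at most one, no estimator has a better rate over all distributions. The estimator is tuned by $p,\delta,\varepsilon$ only. It can be chosen linearly equivariant, and a version of it runs in polynomial time on rational data. We also obtain a directional bound under second moments only, with an additional logarithm. The main tool is a sample compression scheme that encodes a direction and a data-dependent ellipsoid together.
\end{abstract}

\section{Introduction}

A covariance matrix is a record of the variances of all one-dimensional projections of a random vector. For Gaussian data the sample covariance recovers every one of them with relative error of order $\sqrt{d/N}$ once $N\ge d$. For heavy-tailed or contaminated data it has to be replaced by a robust estimator.

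Most guarantees for such estimators assume the $L_4$--$L_2$ norm equivalence
\begin{equation}\label{eq:kappa}
\|\ip Yu\|_{L_4}\le\kappa\|\ip Yu\|_{L_2}\qquad\text{for all }u\in\R^d.
\end{equation}
Under \eqref{eq:kappa}, the optimal rate in operator norm was established in \cite{MZ,AZ,OR}, and Abdalla and Mendelson \cite{AM} obtained sharp direction-dependent bounds. Also under \eqref{eq:kappa}, Ostrovskii and Rudi \cite{OsR} gave an efficient estimator with relative error $\kappa^2\sqrt{d\log(d/\delta)/N}$ in all directions, for sample sizes above a threshold that involves the condition number of $\Sigma$.

Wang, Chen, Wang and Zhang \cite{WCWZ}, building on Depersin \cite{Dep}, avoid \eqref{eq:kappa} by combining the median-of-means (MOM) method with the VC dimension. Their bound is
\begin{equation}\label{eq:mom}
\|\widehat\Sigma-\Sigma\|_{op}\lesssim\sigma\sqrt{\frac{d+\log(1/\delta)}N+\varepsilon},\qquad\sigma^2=\sup_{|u|=1}\operatorname{Var}\big(\ip Yu^2\big).
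\end{equation}
They aim at a theory that needs only second moments, although $\sigma$ is finite only when fourth moments are. They leave efficient covariance estimation for future work, and they suggest looking for an estimator based on matrix depth, which would not depend on a choice of coordinates.

\begin{remark}[Mean estimation]
For the mean of a distribution with finite variance, the corresponding coordinate-free problem was studied by Chen and Cherapanamjeri \cite{CC}. They attain the error $\sqrt{d\log(1/\delta)/N+d\varepsilon}$ in the Mahalanobis norm, and their lower bound on the confidence term is smaller by a factor $\sqrt{\log d}$. Applied to $YY^T$, their theorem works in dimension $d(d+1)/2$ and gives a rate $d/\sqrt N$.
\end{remark}

\paragraph{Motivation.}
Both $\kappa$ and $\sigma$ are set by the worst direction. If one coordinate has a very large fourth moment, the bounds above say little about any other coordinate. A single variance can be estimated at its own scale by a scalar MOM estimator, but these separate estimates do not form a matrix. We therefore look for one positive semidefinite matrix that
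\begin{enumerate}
\item is accurate in each direction at the scale of that direction,
\item keeps the rate $\sqrt{d/N}$ of \eqref{eq:mom} at fixed confidence on clean data, with no logarithm,
\item can be computed without knowing anything about the distribution.
\end{enumerate}

\paragraph{Our contributions.}
We show that such a matrix exists and determine the cost of high confidence and of contamination.
\begin{itemize}
\item For $2<p\le4$ we prove the bound stated in the abstract (Theorem \ref{thm:main}). It covers every direction with a finite $p$-th moment, even if other directions have only two.
\item We prove a matching lower bound for all estimators, for $\delta\le1/4$ and whenever the rate is at most one (Theorem \ref{thm:lower}). This identifies the minimax rate up to absolute constants, including the factor $1/\log(ed)$.
\item With somewhat more trimming, the estimator has a directional guarantee for every distribution with finite second moments (Theorem \ref{thm:two}).
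\item The trimming can be made linearly equivariant, and a valid trimming can be found in polynomial time on rational data (Proposition \ref{prop:alg}).
\end{itemize}

Section \ref{sec:prelim} fixes the setting. Section \ref{sec:cov} defines the estimator and states the upper bounds, Section \ref{sec:lower} gives the lower bound, and Section \ref{sec:comp} describes the algorithm. All proofs are in the appendix.

\section{Preliminary}\label{sec:prelim}

\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm, $[N]=\{1,\dots,N\}$, $a\wedge b=\min(a,b)$ and $a_+=\max(a,0)$. For symmetric matrices, $A\preceq B$ means that $B-A$ is positive semidefinite. The pseudoinverse of $A$ is $A^+$, and $\pdet A$ is the product of its nonzero eigenvalues. The letters $C,C_0,C_1,\dots$ denote absolute constants, and $C$ may change from line to line. The notation $\lesssim$ hides an absolute constant.

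\subsection{Contamination model}
Let $Y_1,\dots,Y_N$ be independent copies of a random vector $Y\in\R^d$ for which $\Sigma=\E YY^T$ is finite. The matrix $\Sigma$ may be singular. We observe $X_1,\dots,X_N$, where $X_i=Y_i$ outside a set $\mathcal O$ with $|\mathcal O|\le\varepsilon N$. The adversary chooses $\mathcal O$ and the replacements after seeing the clean sample, and may randomize.

If $Y$ is centered, $\Sigma$ is its covariance. If the mean is unknown, the results apply to the vectors $(X_{2i-1}-X_{2i})/\sqrt2$, with centered moments and different absolute constants.

\subsection{Balanced weights}
For $a\in[0,1]^N$ put $S(a)=\sum_ia_iX_iX_i^T$.

\begin{definition}[Balanced weights]
Let $\tau$ be a positive integer. A vector $a\in[0,1]^N$ is \emph{$\tau$-balanced} if $\tau a_iX_iX_i^T\preceq S(a)$ for every $i$. Equivalently, every leverage $\ell_i(a)=a_iX_i^TS(a)^+X_i$ is at most $1/\tau$.
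\end{definition}

Thus no observation supplies more than a fraction $1/\tau$ of the weighted sum of squares in any direction. Such weights were used for matrix approximation by Cohen et al.\ \cite{CLM}, and with values in $\{0,1\}$ for outlier removal by Dunagan and Vempala \cite{DV}.

\section{Covariance estimation}\label{sec:cov}

\begin{definition}[The estimator]\label{def:est}
Given $\tau$, let $K=6d\tau$ and $G(a)=\{i\in[N]:\tau X_iX_i^T\preceq S(a)\}$. A vector $a\in[0,1]^N$ is \emph{admissible} if
\[
a\text{ is $\tau$-balanced},\qquad\sum_ia_i^2\le K,\qquad|G(a)|\ge N-K.
\]
For any admissible $a$, set
\[
\widehat\Sigma=\frac1N\sum_{i\in G(a)}X_iX_i^T.
\]
\end{definition}

The weights serve only to define an ellipsoid. The estimator discards the at most $K$ observations outside it. Admissible vectors exist for every data set, by Proposition \ref{prop:alg}. For $2\le p\le4$ and $0<\delta<1$, let
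\[
\tau_p=\left\lceil C_0\Big(\varepsilon N+\frac{\log(ed/\delta)}{1+(p/2-1)\log d}\Big)\right\rceil,\qquad
\eta_*=\frac dN\Big(1+\frac{\log(1/\delta)}{\log(ed)}+\varepsilon N\Big),
\]
where $C_0$ is a sufficiently large absolute constant.

\begin{theorem}\label{thm:main}
Let $2<p\le4$ and $\tau=\tau_p$. With probability at least $1-\delta$, for every $\varepsilon$-contamination, every admissible $a$ and every $u\in\R^d$,
\[
|u^T(\widehat\Sigma-\Sigma)u|\le C\,\|\ip Yu\|_{L_p}^2\,\eta_*^{1-2/p}.
\]
\end{theorem}

For $p=4$, clean data and $\delta=1/(2d)$, only $O(d)$ observations are discarded and the bound is $C\|\ip Yu\|_{L_4}^2\sqrt{d/N}$. Polarization turns the theorem into a statement about all norms at once.

\begin{corollary}
On the event of Theorem \ref{thm:main}, whenever $\ip Yu$ and $\ip Yv$ are in $L_p$,
\[
|u^T(\widehat\Sigma-\Sigma)v|\le C\|\ip Yu\|_{L_p}\|\ip Yv\|_{L_p}\,\eta_*^{1-2/p}.
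\]
Hence, for every norm on $\R^d$, with dual unit ball $\mathcal B^*$,
\[
\sup_{u,v\in\mathcal B^*}|u^T(\widehat\Sigma-\Sigma)v|\le C\sup_{u\in\mathcal B^*}\|\ip Yu\|_{L_p}^2\,\eta_*^{1-2/p}.
\]
If $p=4$ and \eqref{eq:kappa} holds, then $(1-C\kappa^2\sqrt{\eta_*})\Sigma\preceq\widehat\Sigma\preceq(1+C\kappa^2\sqrt{\eta_*})\Sigma$.
\end{corollary}

On clean data, the last statement improves the rate of \cite{OsR} by a factor $\sqrt{\log(ed)}$ and involves no condition number. The next result needs nothing beyond the existence of $\Sigma$.

\begin{theorem}\label{thm:two}
Let $\tau=\tau_2$ and $\eta_2=d\log(ed/\delta)/N+d\varepsilon$. With probability at least $1-\delta$, for every $\varepsilon$-contamination, every admissible $a$ and every $u\in\R^d$,
\[
|u^T(\widehat\Sigma-\Sigma)u|\le C\inf_{t>0}\Big\{\sqrt{\eta_2}\,\big\|\ip Yu^2\wedge t\big\|_{L_2}+\E\big(\ip Yu^2-t\big)_+\Big\}.
\]
\end{theorem}

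The right side is the usual sum of fluctuation and bias for a truncated scalar mean. The same matrix therefore adapts to the best truncation level in each direction.

\begin{remark}[Method]
Small values of $\ip{Y_i}u^2$ are controlled by a PAC-Bayesian argument in the style of Catoni \cite{Cat}. For the large values we use sample compression \cite{LW}, with a margin argument like the perceptron mistake bound \cite{Nov}. The difficulty is that the margin is measured in the geometry of $S(a)$, which depends on the whole sample and on the adversary. We resolve this with a convex potential that reconstructs the direction and a substitute for this geometry from the same few observations (Lemmas \ref{lem:growth} and \ref{lem:large}). This step was suggested by the adaptive regret bounds of Foster, Rakhlin and Sridharan \cite{FRS}.
\end{remark}

\begin{remark}[The untrimmed matrix]\label{rem:sample}
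Suppose that $\Sigma=I_d$, that $|Y|^2\le\sqrt{dN}$ almost surely and that $\varepsilon=0$. The proof shows that the ordinary sample covariance has error at most $C\|\ip Yu\|_{L_4}^2\sqrt{d/N}$ in every direction $u$, with probability at least $1-1/(2d)$. Under exactly four moments, the operator norm bound of Tikhomirov \cite{Tik} has an extra factor $\log^4(N/d)$.
\end{remark}

\section{Lower bound}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Let $2<p\le4$, $0<\delta\le1/4$ and $0\le\varepsilon\le1$. For every estimator $\widetilde\Sigma$ there are a symmetric, finitely supported distribution and an $\varepsilon$-contamination such that, with probability greater than $\delta$, some $u\in\R^d$ satisfies
\[
|u^T(\widetilde\Sigma-\Sigma)u|>\frac1{40}\|\ip Yu\|_{L_p}^2\,(1\wedge\eta_*)^{1-2/p}.
\]
\end{theorem}

The zero matrix has error at most $\|\ip Yu\|_{L_p}^2$. Theorems \ref{thm:main} and \ref{thm:lower} therefore show that $(1\wedge\eta_*)^{1-2/p}$ is the minimax rate for this loss in the stated range.

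\begin{remark}
In operator norm alone, \eqref{eq:mom} has a better dependence on $\delta$ and $\varepsilon$ than Theorem \ref{thm:main}. By Theorem \ref{thm:lower}, that dependence cannot be kept once each direction must be estimated at its own scale.
\end{remark}

\section{Computation}\label{sec:comp}

The $\tau$-balanced vectors form a compact convex set that is closed under coordinatewise maxima. So for each $I\subseteq[N]$ there is a greatest $\tau$-balanced vector $a^{I,\tau}$ supported on $I$. Start from $a=0$ and repeat the following steps while $|G(a)|<N-K$.
\begin{enumerate}
\item Let $I$ consist of the first $K$ indices outside $G(a)$.
\item Find a $\tau$-balanced $b$ supported on $I$ such that $b_i<1$ for at most $2d\tau$ indices $i\in I$.
\item Replace $a$ by $(da+b)/(d+1)$.
\end{enumerate}

\begin{proposition}\label{prop:alg}
The choice $b=a^{I,\tau}$ is valid in step 2. With this choice the procedure stops at an admissible vector, and $\widehat\Sigma(AX_1,\dots,AX_N)=A\widehat\Sigma(X_1,\dots,X_N)A^T$ for every invertible $A$. On rational data, step 2 can be implemented so that the procedure returns an admissible vector in time polynomial in the input length.
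\end{proposition}

Progress is measured by a determinant, as in Khachiyan's rounding method \cite{Kha}. The bound on the size of the weights is of the kind known for radial isotropic position \cite{AKS}.

\section{Discussion}
For $2<p\le4$, norm equivalence is not needed for directional accuracy at the rate $(d/N)^{1-2/p}$. Without it, confidence and contamination become more expensive, by the factors $d/\log(ed)$ and $d$ in $\eta_*$.

Our optimality statement is over all distributions. We do not claim that the estimator adapts to the smaller errors that are possible under \eqref{eq:kappa} at very high confidence or under heavy contamination. We also leave open the sharp directional rate for $p>4$, and a version of Theorem \ref{thm:main} in terms of an effective dimension.

\appendix
\section{Appendix: Lemmas and Technical Proofs}

Fix $p\in[2,4]$ and put $\alpha=p/2-1\in[0,1]$. Define $f$ on $[0,\infty)$ by $f(0)=0$ and $f'(s)=s\wedge s^\alpha$. Let $\psi$ be this function for $\alpha=0$, so that $\psi'(s)=s\wedge1$. The derivative $f'$ is concave, nondecreasing and zero at the origin. Consequently, for $c,s,t\ge0$,
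\begin{equation}\label{eq:f}
\begin{gathered}
\tfrac12sf'(s)\le f(s)\le sf'(s)\le s^{p/2},\qquad f(cs)\le\max(c,c^2)f(s),\\
f(s+t)\le2f(s)+2f(t),\qquad\max\{\tfrac12(1\wedge s)^2,(s-1)_+\}\le\psi(s)\le f(s).
\end{gathered}
\end{equation}
In the four lemmas we assume that $\Sigma$ is invertible and $\E|Y|^p<\infty$. For $K>0$ and $B\succeq0$ define
\[
F(B)=N\E f(Y^TBY),\qquad U(B)=N\E\big[f'(Y^TBY)\,YY^T\big],\qquad\cK=\{v:F(vv^T)\le K\}.
\]
The function $F$ is convex and coercive, with gradient $U$. The map $U$ is continuous and is concave for the order $\preceq$. The set $\cK$ is compact. When a vector $u$ is given, we write $q_i=\ip{Y_i}u^2$.

The first lemma uses a determinant maximization in the manner of Lewis \cite{Lew}.

\begin{lemma}[Small values]\label{lem:small}
There is a deterministic positive definite $M_0$ such that $v^TM_0v\le d$ on $\cK$ and such that $h(y)=1\wedge y^TM_0^{-1}y$ satisfies $N\E h(Y)^2\le2K$. If $K\ge d+\log(1/\delta)$, then with probability at least $1-\delta$, for all $u\in\cK$,
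\[
\sum_i(1\wedge q_i)^2\le CK,\qquad\Big|\sum_i(1\wedge q_i)-Nu^T\Sigma u\Big|\le CK.
\]
\end{lemma}

\begin{proof}
Let $B_0$ maximize the determinant on the compact convex set $\{B\succeq0:N\E\psi(Y^TBY)\le K\}$, and put $M_0=B_0^{-1}$. Optimality gives $\Tr(M_0B)\le d$ on this set, which contains $vv^T$ for $v\in\cK$. With \eqref{eq:f}, this proves the first assertion.

Let $g(t)=1-\cos(\sqrt2\,t)$, so that $0\le g(t)\le2\wedge t^2$. For $\theta\in\R^d$ set
\[
\Phi_\pm(\theta)=\pm\frac12\sum_i\big(g(\ip{Y_i}\theta)-\E g(\ip Y\theta)\big)-\frac N4\E g(\ip Y\theta)^2.
\]
Since $e^x\le1+x+x^2$ for $|x|\le1$, we have $\E e^{\Phi_\pm(\theta)}\le1$. Let $\pi=\mathcal N(0,B_0)$. By Markov's inequality and the variational formula for relative entropy, with probability at least $1-2\delta/3$,
\[
\int\Phi_\pm\,d\rho\le\mathrm{KL}(\rho\,\|\,\pi)+\log(3/\delta)\qquad\text{for all probability measures }\rho.
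\]
Take $\rho=\mathcal N(0,B_0+cuu^T)$ with $u\in\cK$ and $c\in\{0,1,2\}$. Then $\mathrm{KL}(\rho\,\|\,\pi)\le cu^TM_0u/2\le d$. For a point $y$ write $q=\ip yu^2$, $q_0=y^TB_0y$ and $s=q_0+cq$. We have
\[
\int g(\ip y\theta)\,d\rho=1-e^{-s},\qquad\int g(\ip y\theta)^2\,d\rho\le4\wedge3s^2\le8\psi(s),
\]
and $N\E\psi(s)\le10K$. So the sum of $e^{-q_0-cq}$ over the sample is within $CK$ of its expectation. Put $\varphi=1-e^{-q}$. Taking first and second differences in $c$ shows that the same holds for $e^{-q_0}\varphi$ and for $e^{-q_0}\varphi^2$.

By the exponential Markov inequality, $\sum_ih(Y_i)^2\le2(e-1)K+\log(3/\delta)\le CK$ with probability at least $1-\delta/3$. Let $m=1\wedge q$. Then $m/2\le\varphi\le m$ and $1-e^{-q_0}\le h$, and hence
\[
\varphi^2\le2e^{-q_0}\varphi^2+h^2,\qquad0\le m-e^{-q_0}\varphi\le m^2+hm.
\]
Since $N\E m^2\le2K$, the first inequality gives $\sum_i(1\wedge q_i)^2\le CK$. The second then shows that $\sum_i(1\wedge q_i)$ is within $CK$ of $N\E m$. Finally, $0\le N\E(q-m)\le K$ by \eqref{eq:f}.
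\end{proof}

The next lemma is a change of density of Maurey's type \cite{Mau}.

\begin{lemma}\label{lem:fact}
If $M\succeq0$ and $v^TMv\le D$ on $\cK$, then $M\preceq(5D/K)\,U(B_*)$ for some $B_*\succeq0$ with $F(B_*)\le K$.
\end{lemma}

\begin{proof}
Let $B_*$ maximize $\Tr(MB)$ subject to $B\succeq0$ and $F(B)\le K$. Since $F(0)<K$, there is a multiplier $\mu\ge0$ such that $\mu F(B_*)=\mu K$ and $B_*$ maximizes $\Tr(MB)-\mu F(B)$ over $B\succeq0$. Differentiating in the directions $vv^T$ and $\pm B_*$ gives
\[
M\preceq\mu U(B_*),\qquad\Tr(MB_*)=\mu\Tr(U(B_*)B_*)\ge\mu F(B_*)=\mu K.
\]
Rescaling $v$ into $\cK$ shows that $v^TMv\le D(1+F(vv^T)/K)$ for all $v$. For $v\sim\mathcal N(0,B_*)$ and a standard Gaussian $\xi$, \eqref{eq:f} gives $\E F(vv^T)\le\E(\xi^2+\xi^4)F(B_*)\le4K$. Thus $\Tr(MB_*)\le5D$, and $\mu\le5D/K$.
\end{proof}

The potential used for compression is
\[
R(v,B)=F(vv^T+B),\qquad v\in\R^d,\ B\succeq0.
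\]
It is nonnegative, coercive and jointly convex.

\begin{lemma}\label{lem:growth}
If $(v,B)$ minimizes $R$ on a convex set that contains $(v',B')$, then
\[
R(v',B')-R(v,B)\ge\tfrac1{18}(v'-v)^TU(B')(v'-v).
\]
\end{lemma}

\begin{proof}
Put $z=\ip Yv$ and $s=z^2+Y^TBY$, and define $z',s'$ in the same way. Along the segment from $(v,B)$ to $(v',B')$, the initial derivative of $s$ is $s'-s-(z'-z)^2$. By optimality, $\E f'(s)\big(s'-s-(z'-z)^2\big)\ge0$. Therefore
\[
R(v',B')-R(v,B)\ge N\E\Big[\int_s^{s'}\big(f'(r)-f'(s)\big)\,dr+f'(s)(z'-z)^2\Big].
\]
Both terms in the bracket are nonnegative. If $f'(s)\ge f'(s')/4$, the second is at least $f'(s')(z'-z)^2/4$. Otherwise, concavity of $f'$ gives $s<s'/4$, and so $(z'-z)^2\le9s'/4$. It also gives $f'(r)\ge f'(s')/2$ for $r\ge s'/2$. The integral is then at least $s'f'(s')/8\ge f'(s')(z'-z)^2/18$. The lemma follows because $f'(s')\ge f'(Y^TB'Y)$.
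\end{proof}

\begin{lemma}[Large values]\label{lem:large}
Fix $D\ge1$ and let $h$ be as in Lemma \ref{lem:small}. With probability at least $1-\delta$ the following holds. For every $M\succeq0$ with $v^TMv\le D$ on $\cK$, every $a\in[0,1]^N$ with $a_iY_iY_i^T\preceq h(Y_i)M$ for all $i$, and every $u\in\cK$,
\[
\sum_ia_iq_i\mathbf 1_{\{a_iq_i\ge1\}}\le C\Big(K+D\,\frac{\log(eD/\delta)}{1+\alpha\log D}\Big).
\]
\end{lemma}

\begin{proof}
Let $J=\lfloor\log_4D\rfloor$, $\lambda=5D/K$ and $\gamma_j=1+\alpha j$.

\emph{Step 1: codes.} For $0\le j\le J$, a \emph{code of depth $j$} consists of numbers $\theta_l\in\{1,\frac12,\dots,2^{-l}\}$ for $j\le l\le J$, a set $T\subseteq[N]$, and a label $(\sigma_i,l_i)\in\{\pm1\}\times\{j,\dots,J\}$ for each $i\in T$. It imposes the following constraints on $(v,B)$:
\begin{align}
&2^{l(1+2\alpha)}N\E\big(|\ip Yv|-2^{l-2}\big)_+\le2^{12}\theta_lK&&(j\le l\le J),\label{eq:tail}\\
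&\sigma_i\ip{Y_i}v\ge2^{l_i},\qquad\frac{4^{l_i}}{\ip{Y_i}v^2}\,Y_iY_i^T\preceq\lambda h(Y_i)U(B)&&(i\in T).\label{eq:point}
\end{align}
These define a closed convex set, because $t\mapsto t^{-2}$ is convex for $t>0$ and $U$ is concave. If the set is nonempty, we \emph{decode} to the minimizer $(v,B)$ of $R$ on it that has least Euclidean norm. This pair depends on the sample only through $(Y_i)_{i\in T}$. Let
\[
k=\#\{i\notin T:|\ip{Y_i}v|\ge2^{j-1}\},
\]
and put $k=0$ if the set is empty.

\emph{Step 2: a union bound over codes.} Fix a code and condition on $(Y_i)_{i\in T}$. By \eqref{eq:tail} with $l=j$ and Markov's inequality, $k$ is binomial with mean at most $\nu_j=2^{14}\theta_jK4^{-j(1+\alpha)}$. So the conditional expectation of $\exp(\gamma_jk-e^{\gamma_j}\nu_j)$ is at most one. Summing over all codes of depth $j$,
\begin{align*}
\E\sum_{\text{codes}}e^{\gamma_jk-e^{\gamma_j}\nu_j}\prod_{i\in T}8^{-l_i}h(Y_i)^2
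&\le(J+1)^{J-j+1}\Big(1+2\sum_{l\ge j}8^{-l}\,\E h(Y)^2\Big)^N\\
&\le(J+1)^{J-j+1}\exp(5K8^{-j}).
\end{align*}
Apply Markov's inequality at level $\delta/(J+1)$ for each $j$, and use $\log(8^lx^{-2})\le3(l+1)/x$ for $0<x\le1$. With probability at least $1-\delta$, every code of every depth $j$ with $h(Y_i)>0$ on $T$ satisfies
\begin{equation}\label{eq:count}
\gamma_jk\le CK\big(\theta_j4^{-j}+8^{-j}\big)+3\sum_{i\in T}\frac{l_i+1}{h(Y_i)}+(J-j+2)\log(J+1)+\log\frac1\delta.
\end{equation}
This event does not involve $M$, $a$ or $u$. The rest of the proof is deterministic.

\emph{Step 3: a pair that satisfies the constraints.} Fix $M,a,u$ as in the statement and take $B_*$ from Lemma \ref{lem:fact}. Say that $i$ has \emph{level} $l$ if $4^l\le a_iq_i<4^{l+1}$, and let $n_l$ be the number of such indices. Since $a_iq_i\le u^TMu\le D$, only the levels $0,\dots,J$ contribute to the sum. Label an index of level $l$ by $(\operatorname{sign}\ip{Y_i}u,l)$. For such an index $h(Y_i)>0$, and $(u,B_*)$ satisfies \eqref{eq:point} because $4^l/q_i\le a_i\le1$ and $M\preceq\lambda U(B_*)$.

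For real $z$, summing a geometric series and using \eqref{eq:f} gives
\[
\sum_{l\ge0}2^{l(1+2\alpha)}(|z|-2^{l-2})_+\le2^7|z|^{2+2\alpha}\mathbf 1_{\{|z|>1/4\}}\le2^{12}f(z^2).
\]
Let $\theta_l$ be the smallest allowed value for which $u$ satisfies \eqref{eq:tail}. Since $u\in\cK$, this value exists and $\sum_l\theta_l\le2+\sum_l2^{-l}\le4$.

\emph{Step 4: compression.} Start with $T=\emptyset$ and run through the stages $j=J,J-1,\dots,0$. At stage $j$, append $\theta_j$ to the code and decode. As long as some index $i$ of level $j$ has $\sigma_i\ip{Y_i}v<2^{j-1}$, add it to $T$ with its label and decode again. No index is added twice.

The feasible sets decrease and always contain $(u,B_*)$. So the decoded value of $R$ never decreases, and it never exceeds $R(u,B_*)\le4K$. Suppose that adding $i$ at stage $j$ changes $(v,B)$ into $(v',B')$. Then $\sigma_i\ip{Y_i}{v'-v}\ge\frac12\sigma_i\ip{Y_i}{v'}>0$. Evaluating the matrix inequality in \eqref{eq:point} at $v'-v$ gives
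\[
\lambda h(Y_i)\,(v'-v)^TU(B')(v'-v)\ge4^{j-1}.
\]
By Lemma \ref{lem:growth}, $R$ increases by at least $4^j/(72\lambda h(Y_i))$. Let $m_j$ be the sum of $1/h(Y_i)$ over the indices added at stage $j$. We conclude that
\begin{equation}\label{eq:budget}
\sum_j4^jm_j\le288\lambda K=1440D.
\end{equation}

\emph{Step 5: summation.} At the end of stage $j$, each index of level $j$ was either added at that stage or is counted by $k$ for the current code. So \eqref{eq:count} gives
\[
n_j\le m_j+CK(\theta_j4^{-j}+8^{-j})+\frac1{\gamma_j}\Big(3\sum_{l\ge j}(l+1)m_l+(J-j+2)\log(J+1)+\log\frac1\delta\Big).
\]
Since $0\le\alpha\le1$, for $j\le l\le J$ we have $4^j/\gamma_j\le2^{j-l}4^l/\gamma_l$ and $1\le(l+1)/\gamma_l\le(J+1)/\gamma_J$. Multiply the last display by $4^{j+1}$, sum over $j$ and use \eqref{eq:budget}. This yields
\[
\sum_j4^{j+1}n_j\le CK+CD\,\frac{J+1+\log(1/\delta)}{\gamma_J}.
\]
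The lemma follows from $J+1\le\log(eD)$ and $1+\alpha\log D\le3\gamma_J$.
\end{proof}

\subsection{Proof of Theorems \ref{thm:main} and \ref{thm:two}}
Let $p\in[2,4]$, $\tau=\tau_p$, $K=6d\tau$ and $\eta=K/N$. We first prove that, with probability at least $1-\delta$,
\begin{equation}\label{eq:orlicz}
|u^T(\widehat\Sigma-\Sigma)u|\le C\eta\,r(u)\quad\text{for all }u,\qquad r(u)=\inf\{r>0:\E f(\ip Yu^2/r)\le\eta\}.
\end{equation}
Let $a$ be admissible, $M=S(a)/\tau$ and $G=G(a)$. Besides $\sum_ia_i^2\le K$ and $|G|\ge N-K$, we use only
\begin{equation}\label{eq:props}
\tau M=\sum_ia_iX_iX_i^T,\qquad a_iX_iX_i^T\preceq M\ \ (i\in[N]),\qquad X_iX_i^T\preceq M\ \ (i\in G).
\end{equation}

\emph{Step 1: reduction.} Almost surely all $Y_i$ lie in the range of $\Sigma$. For $w\in\ker\Sigma$, \eqref{eq:props} then gives $\tau w^TMw\le|\mathcal O|\,w^TMw$. Since $\tau>\varepsilon N$, we get $Mw=0$ and hence $\widehat\Sigma w=0$. Moreover $r(u)=\infty$ unless $\ip Yu\in L_p$. So it suffices to treat $u$ in the subspace $V=\{u\in\operatorname{range}\Sigma:\ip Yu\in L_p\}$.

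Projecting all vectors onto $V$, with $a$ and $G$ unchanged, preserves \eqref{eq:props}. The lemmas remain valid when $d$ is an upper bound on the dimension. We may thus assume that $\Sigma$ is invertible and $\E|Y|^p<\infty$.

Put $D_0=C_1d$, where $C_1\ge1$ is chosen below, and
\[
D=D_0+d,\qquad L=\frac{\log(2eD/\delta)}{1+\alpha\log D}.
\]
Since $d\ge\log(ed)$, we have $K\ge6d+6\log(1/\delta)$. We work on the event that Lemmas \ref{lem:small} and \ref{lem:large} both hold with $\delta/2$ in place of $\delta$. It depends only on the clean sample. Note that $yy^T\preceq h(y)M_0$ whenever $h(y)<1$. Therefore
\begin{equation}\label{eq:merge}
0\le c\le1\ \text{ and }\ cyy^T\preceq M\quad\Longrightarrow\quad cyy^T\preceq h(y)(M+M_0).
\end{equation}

\emph{Step 2: $v^TMv\le D_0$ on $\cK$.} Suppose not. Multiply $a$ and $M$ by the same factor in $(0,1)$ so that $\max_{v\in\cK}v^TMv=D_0$, and let $u$ attain the maximum. The first two relations in \eqref{eq:props} and the bound $\sum_ia_i^2\le K$ still hold. We split the sum $\tau D_0=\sum_ia_i\ip{X_i}u^2$ into three parts.

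The indices in $\mathcal O$ contribute at most $\varepsilon ND_0$. A clean index with $a_iq_i<1$ contributes at most $a_i^2+(1\wedge q_i)^2$, so these contribute at most $CK$ in total by Lemma \ref{lem:small}. For the remaining indices we apply Lemma \ref{lem:large} to the matrix $M+M_0$ and the weights $a_i\mathbf 1_{\{i\notin\mathcal O\}}$, which \eqref{eq:merge} allows. Since $D\le2D_0$, we obtain
\[
\tau D_0\le C_2d\tau+(\varepsilon N+C_2L)D_0,
\]
where $C_2\ge1$ does not depend on $C_0$ or $C_1$. Choose $C_1=4C_2$. Then choose $C_0$ so large that $\tau\ge2(\varepsilon N+C_2L)$. The right side is at most $\frac34\tau D_0$, a contradiction.

\emph{Step 3: the error.} Let $u\in\cK$. At most $K+\varepsilon N$ indices are discarded or contaminated, so
\[
Nu^T\widehat\Sigma u\ge\sum_i(1\wedge q_i)-K-\varepsilon N.
\]
For the upper bound, apply Lemma \ref{lem:large} to $M+M_0$ and the indicator of $G\setminus\mathcal O$. Together with Step 2, this gives
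\[
Nu^T\widehat\Sigma u\le\sum_i(1\wedge q_i)+C(K+DL)+\varepsilon ND_0.
\]
Both $DL$ and $\varepsilon ND_0$ are at most $CK$. By Lemma \ref{lem:small}, $|u^T(\widehat\Sigma-\Sigma)u|\le C\eta$ on $\cK$. Homogeneity gives \eqref{eq:orlicz}.

\emph{Step 4: the two theorems.} Let $p>2$. From $f(s)\le s^{p/2}$ we get $\eta\,r(u)\le\eta^{1-2/p}\|\ip Yu\|_{L_p}^2$. From $1+\alpha\log d\ge\alpha\log(ed)$ we get $\eta\le C\eta_*/\alpha$. Finally, $\alpha^{-(1-2/p)}\le\alpha^{-\alpha}\le2$. This proves Theorem \ref{thm:main}.

Let $p=2$, $Z=\ip Yu^2$ and $t>0$. Then $\psi(Z/r)\le(Z\wedge t)^2/(2r^2)+(Z-t)_+/r$, and therefore
\[
\eta\,r(u)\le\sqrt\eta\,\|Z\wedge t\|_{L_2}+2\E(Z-t)_+.
\]
Since $\eta\le C\eta_2$, this proves Theorem \ref{thm:two}.\qed

\medskip
For Remark \ref{rem:sample}, take $p=4$, $\delta=1/(2d)$ and $M=\sqrt{dN}\,I_d$, so that $K\le Cd$. Jensen's inequality gives $|v|^4\le2K/N$ on $\cK$, and so $v^TMv\le Cd$ there. Steps 3 and 4 then apply with $G=[N]$ and $D$ a constant multiple of $d$.

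\subsection{Proof of Theorem \ref{thm:lower}}
We use distributions supported on the coordinate axes, in the spirit of \cite{CC}. Let $\tau_*=N\eta_*/d$ and $k=\min(N/d,\tau_*/25)$. Since $1-2/p\le1/2$, it suffices to rule out an estimator that satisfies
\begin{equation}\label{eq:hyp}
|u^T(\widetilde\Sigma-\Sigma)u|\le\tfrac18\|\ip Yu\|_{L_p}^2(dk/N)^{1-2/p}\qquad\text{for all }u
\end{equation}
with probability at least $1-\delta$, under each distribution below and each $\varepsilon$-contamination.

Let $P_0$ give mass $k/(2N)$ to each of $\pm e_1,\dots,\pm e_d$ and the remaining mass to the origin. Let $E_j$ be the event $\widetilde\Sigma_{jj}\ge k/(2N)$, and let $H$ be the set of $j$ for which $E_j$ fails. When \eqref{eq:hyp} holds under $P_0$, averaging it over all sign vectors supported on $H$ gives $|H|k/(2N)\le dk/(8N)$. Thus $|H|\le d/4$ with probability at least $3/4$, and some $j$ has $P_0^N(E_j)\ge9/16$.

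Obtain $P_j$ from $P_0$ by dividing the masses of $\pm e_j$ by $8d$ and moving the excess to the origin. Under $P_j$, \eqref{eq:hyp} with $u=e_j$ gives
\[
\widetilde\Sigma_{jj}\le\frac k{8dN}+\frac k{8N}(8d)^{-2/p}d^{1-2/p}\le\frac k{4N}.
\]
So $E_j$ has probability at most $\delta$ under $P_j$, with or without contamination. This forces two lower bounds on $k$.

First, the data processing inequality gives
\[
k\log(8d)\ge\mathrm{KL}(P_0^N\,\|\,P_j^N)\ge\tfrac12\log(1/\delta)-\log2.
\]
Second, samples from $P_j$ and $P_0$ can be coupled so that they differ in at most $k$ positions on average. Let the adversary turn the first sample into the second whenever they differ in at most $\lfloor\varepsilon N\rfloor$ positions. Markov's inequality gives $\delta\ge\frac12-k/(\lfloor\varepsilon N\rfloor+1)$, and so $1+\varepsilon N\le8k$. Combining the two bounds,
\[
\tau_*\le8k+\frac{\log4+2k\log(8d)}{\log(ed)}\le(8+8\log4+2\log8)k<24k.
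\]
This contradicts $k\le\tau_*/25$.\qed

\subsection{Proof of Proposition \ref{prop:alg}}
If $K\ge N$, then $a=0$ is admissible. Assume that $K<N$.

\emph{Validity of step 2.} We show that $a^{I,\tau}$ has at most $d\tau$ entries below one on $I$; compare \cite{CLM}. For $\mu>0$ let $w^\mu$ be the greatest $w\in[0,1]^N$ supported on $I$ with $\tau w_iX_iX_i^T\preceq S(w)+\mu I_d$ for all $i$. If $i\in I$ and $w_i^\mu<1$, then $w_i^\mu X_i^T(S(w^\mu)+\mu I_d)^{-1}X_i=1/\tau$, since otherwise $w_i^\mu$ could be increased. These quantities sum to at most $d$, so there are at most $d\tau$ such indices. As $\mu\downarrow0$, the vectors $w^\mu$ decrease to a $\tau$-balanced vector with the same property, and $a^{I,\tau}$ dominates it.

\emph{Termination.} By convexity, $a$ stays $\tau$-balanced and satisfies $\sum_ia_i^2\le K$. In each iteration, either the rank of $S(a)$ increases or the range of $S(b)$ lies in that of $S(a)$. In the second case, at least $4d\tau$ indices have $b_i=1$ and $X_i^TS(a)^+X_i>1/\tau$. Hence $\Tr(S(a)^+S(b))\ge4d$, and the update multiplies $\pdet S(a)$ by at least
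\[
\Big(\frac d{d+1}\Big)^d\Big(1+\frac{\Tr(S(a)^+S(b))}d\Big)\ge\frac5e.
\]
Since $\pdet S(a)$ is bounded, the procedure stops, and its output is admissible. With $b=a^{I,\tau}$, no step changes when the data are mapped by an invertible matrix. This proves equivariance.

\emph{Size of the weights.} For rational data one can compute $\Delta\ge1$, of polynomial bit length, such that the nonzero eigenvalues of every subsum of $\sum_iX_iX_i^T$ lie in $[1/\Delta,\Delta]$. Indeed, after clearing denominators, their product is a positive integer. We claim that all positive entries of $w=a^{I,2\tau}$ are at least $\zeta=(2\tau d\Delta^2)^{-N}$.

Let $c_1>c_2>\cdots$ be the distinct positive entries of $w$, if there are any. Then $c_1=1$, since otherwise $w$ could be scaled up. Fix $k$ such that $c_{k+1}$ exists, and write $S=S(w)=S'+S''$, where $S'$ collects the terms with $w_i\ge c_k$. By maximality, every index with $0<w_i<1$ has leverage exactly $1/(2\tau)$. So $\Tr(S^+S')=\operatorname{rank}S-\Tr(S^+S'')$ is a multiple of $1/(2\tau)$.

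Put $\beta=\Delta^2c_{k+1}/c_k$. For $y$ in the range of $S'$ we have $y^TS''y\le\beta\,y^TS'y$. By the Courant--Fischer theorem, the nonzero eigenvalues of $S^+S'$ lie in $[1/(1+\beta),1]$. If $\beta<1/(2\tau d)$, their sum is within less than $1/(2\tau)$ of their number, so they all equal one. The ranges of $S'$ and $S''$ are then linearly independent. The weights in $S''$ can thus be increased by a common factor without changing any leverage, which contradicts maximality. Hence $c_{k+1}\ge c_k/(2\tau d\Delta^2)$, and the claim follows.

\emph{Implementation of step 2.} Start from the indicator $b$ of $I$. While some $\ell_i(b)>1/\tau$, halve $b_i$, and set it to zero if it falls below $\zeta$. The inequality $b\ge w$ is preserved. Indeed, $2\tau w_iX_iX_i^T\preceq S(w)\preceq S(b)$ and $\ell_i(b)>1/\tau$ imply $w_i<b_i/2$, and $w_i<\zeta$ implies $w_i=0$. After at most $N(1+\log_2(1/\zeta))$ halvings, $b$ is $\tau$-balanced. Since $b\ge w$, it has at most $2d\tau$ entries below one on $I$.

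\emph{Number of iterations.} Suppose that an iteration increases the rank, and let $P$ be the orthogonal projection onto $\ker S(a)$. By the Schur complement formula, the update multiplies $\pdet S(a)$ by at least $(d+1)^{-d}\pdet(PS(b)P)$. The matrix $PS(b)P$ has polynomial bit length, because $P$ is determined by the span of a subset of the data. So each of the at most $d$ rank increases lowers $\log\pdet S(a)$ by at most a polynomial amount. Every other iteration raises it by at least $\log(5/e)$, and it never exceeds $d\log\Delta$. The number of iterations is therefore polynomial, and so are the bit lengths of all iterates.\qed

\end{document}
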